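\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\def\bD{\mathbb{D}} \def\bE{\mathbb{E}} \def\bP{\mathbb{P}}
\def\bR{\mathbb{R}} \def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}} \def\cB{\mathcal{B}} \def\cE{\mathcal{E}}
\def\cG{\mathcal{G}} \def\cH{\mathcal{H}} \def\cN{\mathcal{N}}
\def\cO{\mathcal{O}} \def\cR{\mathcal{R}} \def\cT{\mathcal{T}}
\def\cV{\mathcal{V}} \def\NN{\mathcal{NN}}

\begin{document}
\title{Minimax rates for learning spectral Barron functions\\ from flat, curved and fractal data}
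\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the distribution of the covariates affects the learning of spectral Barron functions of smoothness $s>0$. For every distribution on $[0,1]^d$, we determine the minimax risk up to logarithmic factors and show that deep ReLU networks attain it. Its exponent is $\frac{D+2s}{2D+2s}$, where $D$ is the upper quantization dimension of order $2s$. The exact order of the risk, however, is not determined by dimension. For regular distributions of dimension $k$, it is $n^{-\frac{k+2s}{2k+2s}}$ on a finite union of $k$-planes. It is larger by exactly the factor $(\log n)^{\frac{k}{2k+2s}}$ on every curved $C^2$ submanifold and whenever $k$ is not an integer. Finally, we prove that the smaller rate is possible only if the distribution is carried by countably many $k$-planes.
\end{abstract}

\section{Introduction}

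Deep neural networks learn well from data with many coordinates, although the minimax rate $n^{-2s/(2s+d)}$ for regression functions of smoothness $s$ deteriorates quickly with the dimension $d$. Two explanations are common in statistical theory. One assumes structure in the covariates, and the other assumes structure in the regression function. This paper is about what happens when both kinds of structure are present.

The first explanation is that the distribution $\mu$ of the covariates, called the design, is low-dimensional. For H\"older functions, $d$ may be replaced by the dimension of a manifold that carries $\mu$ \cite{BL,CJLZ,JSLH}, by the Minkowski dimension of its support \cite{NI,NL}, or by an entropic dimension that disregards sets of small mass \cite{CB}. Beyond the manifold case, the matching lower bounds are usually worst cases over a family of designs; see the discussion in \cite{JWYZ}. On a fixed smooth manifold, curvature affects only the constants, because charts preserve H\"older smoothness.

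The second explanation is that the target belongs to a class of Barron type. Let $\Omega=[0,1]^d$ and $s>0$. The spectral Barron norm is
\[
\|f\|_{\cB^s(\Omega)}=\inf_{g|_\Omega=f}\int_{\bR^d}(1+|\xi|)^s|\widehat g(\xi)|\,d\xi,\qquad \widehat g(\xi)=\int_{\bR^d}g(x)e^{-2\pi i\xi\cdot x}dx,
\]
and we write $\cB$ for the set of real-valued functions of norm at most one. For the dictionary
\[
\bD=\left\{(1+|\xi|)^{-s}\cos(2\pi\xi\cdot x+b):\ \xi\in\bR^d,\ b\in\bR\right\},
\]
the class $\cB$ contains $\conv(\bD)$ and is contained in its uniform closure \cite{SX23}. For $s=1$, Barron \cite{B93,B94} obtained the approximation rate $N^{-1/2}$ with $N$ neurons and the learning rate $(\log n/n)^{1/2}$. The approximation rate was improved to $N^{-1/2-s/d}$ for cosine networks \cite{SX22,MSX}. Recently, Ma and Yang \cite{MY} showed that deep ReLU networks learn $\cB$ at the rate $n^{-\frac{d+2s}{2d+2s}}$ under every design, and that this rate is minimax under the uniform design. Both of their statements hold up to logarithmic factors.

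This leaves open the minimax rate under any design that is not comparable to the uniform one. Does low-dimensional data help for Barron functions too, and is dimension the only feature of the design that matters? Charts do not answer these questions, since nonlinear changes of variables do not preserve absolute convergence of Fourier expansions \cite{BH}. For example, $\cos(2\pi Rx_2)$ has Barron norm of order $R^s$. On the parabola $x_2=x_1^2$ it becomes a chirp, whose norm as a function of $x_1$ is of order $R^{s+1/2}$. We find that curvature does make learning harder, but only by a power of $\log n$. Our contributions are the following.

\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For every design, we bound the approximation error of deep ReLU networks by the quantization error of the design (Theorem \ref{thm:app}). The same quantity determines the minimax risk up to logarithmic factors, at every sample size, and least squares over networks attains this risk (Theorem \ref{thm:all}).

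\item For regular designs that are flat, curved, or of non-integer dimension, we determine the minimax risk up to constants (Theorem \ref{thm:exact}). The last two cases carry the same logarithmic factor, and the first carries none. Conversely, the rate without this factor forces the design to be piecewise flat (Theorem \ref{thm:rigid}). For regular polygons we describe the whole transition between the two rates (Theorem \ref{thm:polygon}).
\end{enumerate}

Section \ref{sec:main} states these results. Section \ref{sec:app} constructs approximations of $\cB$ in $L^2(\mu)$ and large separated subsets of it. Section \ref{sec:gen} deduces the statistical bounds. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. In statements about arbitrary designs, constants depend only on $d$ and $s$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$, and $\dist_\mu$ is the distance in this norm. A $k$-plane is an affine subspace of dimension $k$.

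\section{Main results}\label{sec:main}

Let $\mu$ be a Borel probability measure on $\Omega$. We observe $n\ge2$ independent samples
\[
Y_i=f_0(X_i)+\eta_i,\qquad X_i\sim\mu,\qquad i=1,\dots,n,
\]
where $\eta_i$ is standard Gaussian and independent of $X_i$. Our object is the minimax risk under the fixed design $\mu$,
\[
\cR_n(\mu)=\inf_{\widehat f}\sup_{f_0\in\cB}\bE\|\widehat f-f_0\|_\mu^2 .
\]
Let $\NN(W,L,S,B)$ be the class of ReLU networks of width at most $W$ and depth at most $L$ with at most $S$ nonzero parameters, each of magnitude at most $B$. Let $\cT_1$ clip the values of a function to $[-1,1]$. It leaves the members of $\cB$ unchanged.

The relevant measure of the size of $\mu$ is its quantization error of order $2s$ \cite{GL00},
\[
Q_N=Q_N(\mu)=\min_{z_1,\dots,z_N\in\Omega}\int\min_{i\le N}|x-z_i|^{2s}\,d\mu(x).
\]
The upper quantization dimension of order $2s$ is
\[
D=\inf\left\{k>0:\ Q_N=\cO(N^{-2s/k})\right\}\in[0,d].
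\]

\begin{theorem}\label{thm:app}
For any design $\mu$, any $f_0\in\cB$, any $N\ge1$ and any $\varepsilon\in(0,1/2]$, there is $f^*\in\NN(W,L,S,B)$ with
\[
W\lesssim N,\qquad L\lesssim\log^2(1/\varepsilon),\qquad S\lesssim N\log^2(1/\varepsilon),\qquad B\lesssim1,
\]
such that $\|f^*-f_0\|_\mu\lesssim\sqrt{Q_N/N}+\varepsilon$.
\end{theorem}

Thus, for the $L^2(\mu)$ error, the dimension $d$ in the rate $S^{-1/2-s/d}$ of \cite{MY} can be replaced by any number larger than $D$. To state the statistical counterpart, put
\[
r_n(\mu)=\min_{N\ge1}\left\{\frac Nn+\sqrt{\frac{Q_N}{n}}\right\},\qquad \gamma_k=\frac{k+2s}{2k+2s}.
\]

\begin{theorem}\label{thm:all}
For every design $\mu$ and every $n\ge2$,
\begin{equation}\label{eq:all}
\frac{r_n(\mu)}{\log n}\lesssim\cR_n(\mu)\lesssim r_n(\mu)\sqrt{\log n}.
\end{equation}
Consequently,
\begin{equation}\label{eq:exponent}
\limsup_{n\to\infty}\frac{\log\cR_n(\mu)}{\log n}=-\frac{D+2s}{2D+2s}.
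\end{equation}
Moreover, let $W,L,S,B$ be the bounds of Theorem \ref{thm:app} for $N=\lceil nr_n(\mu)\rceil$ and $\varepsilon=1/n$. The least squares estimator $\widehat f_n$ over $\cT_1\NN(W,L,S,B)$ satisfies
\[
\sup_{f_0\in\cB}\bE\|\widehat f_n-f_0\|_\mu^2\lesssim r_n(\mu)(\log n)^5 .
\]
\end{theorem}

Neither the Minkowski nor the Hausdorff dimension can take the place of $D$. Suppose that the binary digits of all coordinates of $X$ are independent Bernoulli variables with parameter $p\notin\{0,1/2,1\}$. By \cite{GL02}, the number $t=D/(D+2s)$ solves $(p^t+(1-p)^t)^d=2^{2st}$. So $D$ depends on $s$, and it lies strictly between the Hausdorff dimension of $\mu$ and the dimension $d$ of its support.

We next ask whether the logarithms reflect a property of the problem. For $0<k\le d$, we call $\mu$ \emph{$k$-regular} (in the sense of Ahlfors and David) if, for some $A\ge1$,
\[
A^{-1}t^k\le\mu(B(x,t))\le At^k,\qquad x\in\supp\mu,\quad 0<t\le1 .
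\]
Examples are densities bounded above and below on compact submanifolds, and the natural measures on the Cantor set and the Sierpi\'nski gasket. Note that $1-\gamma_k=\frac{k}{2k+2s}$.

\begin{theorem}\label{thm:exact}
If $\mu$ is $k$-regular, then, with constants depending only on $d,s,k,A$,
\begin{equation}\label{eq:window}
n^{-\gamma_k}\lesssim\cR_n(\mu)\lesssim n^{-\gamma_k}(\log n)^{1-\gamma_k}.
\end{equation}
Both ends occur, with constants that may depend on $\mu$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\supp\mu$ lies in a finite union of $k$-planes, then $\cR_n(\mu)\asymp n^{-\gamma_k}$.
\item Suppose that $k$ is not an integer, or that $\supp\mu$ contains a $k$-dimensional $C^2$ submanifold whose second fundamental form is not identically zero. Then
\[
\cR_n(\mu)\asymp n^{-\gamma_k}(\log n)^{1-\gamma_k}.
\]
\end{enumerate}
In addition, $\sup_\mu\cR_n(\mu)\asymp n^{-\gamma_d}$, where the supremum is over all designs.
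\end{theorem}

A connected $C^2$ submanifold with vanishing second fundamental form lies in a plane of the same dimension. Hence (a) and (b) cover all connected $C^2$ submanifolds, and every compact one without boundary falls under (b). The last assertion closes the logarithmic gap between the minimax bounds of \cite{MY} and shows that the uniform design is least favorable up to a constant. For the uniform design itself, the absence of a logarithm agrees with classical results on weighted $\ell^1$ bodies \cite{DJ}.

The source of the logarithm can be described informally. On a $k$-regular set, the waves of frequency at most $R$ span about $R^k$ dimensions. On a plane there are also only about $R^k$ distinguishable waves, because the normal component of the frequency is invisible. On a curved or fractal set, the same number of dimensions holds polynomially more nearly orthogonal waves, and the learner has to find out which of them are present. We measure this excess by the additive energy of $\mu$. Inverse theorems from additive combinatorics then give a converse to (a).

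\begin{theorem}\label{thm:rigid}
Let $\mu$ be $k$-regular. If $\liminf_{n\to\infty}n^{\gamma_k}\cR_n(\mu)<\infty$, then $k$ is an integer and some countable union of $k$-planes has full $\mu$-measure.
\end{theorem}

No smoothness of the support is assumed here. Remark \ref{rem:countable} shows that ``countable'' cannot be replaced by ``finite'' and that the condition is not sufficient. We do not determine the exact rate for every nonsmooth regular set of integer dimension. The following example shows how the two ends of \eqref{eq:window} are connected.

\begin{theorem}\label{thm:polygon}
Let $d=2$, and let $\mu_J$ be normalized arc length on the boundary of a regular $J$-gon inscribed in the incircle of $\Omega$. Uniformly in $J\ge3$ and $n\ge2$,
\[
\cR_n(\mu_J)\asymp n^{-\frac{1+2s}{2+2s}}\min\{J,\log n\}^{\frac1{2+2s}} .
\]
\end{theorem}

So a polygon is as hard as a circle once it has about $\log n$ sides. At that point its sides are still much longer than the resolution of the estimator, which is a negative power of $n$.

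\section{Approximation error}\label{sec:app}

We first prove Theorem \ref{thm:app} and construct the models used by our estimators. We then construct the subsets of $\cB$ from which the lower bounds are derived.

\subsection{Upper bounds}

The quantization error controls how well a linear space can approximate the whole dictionary.

\begin{lemma}\label{lem:taylor}
For every $N\ge1$ there is a subspace $\cV\subset L^2(\mu)$ with $\dim\cV\lesssim N$ such that $\dist_\mu(\phi,\cV)^2\lesssim Q_N$ for all $\phi\in\bD$.
\end{lemma}
\begin{proof}
Let $q=\lceil s\rceil-1$, so that $0<s-q\le1$. If $\phi\in\bD$ has frequency $\xi$ and $|\alpha|=q$, then
\[
|\partial^\alpha\phi(x)-\partial^\alpha\phi(z)|\lesssim(1+|\xi|)^{q-s}\min\{1,|\xi||x-z|\}\le|x-z|^{s-q}.
\]
Hence $\phi(x)$ differs from its Taylor polynomial of degree $q$ at $z$ by $\cO(|x-z|^s)$. Take points $z_1,\dots,z_N$ attaining $Q_N$ and partition $\Omega$ into their Voronoi cells. Let $\cV$ consist of the functions that are polynomials of degree at most $q$ on each cell.
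\end{proof}

The next lemma converts this into sparse approximation. It removes a fixed fraction of the terms at a time while preserving linear constraints, as in the approximation of zonoids \cite{Mat,Sie}. In a Hilbert space, linear algebra suffices for each step.

\begin{lemma}\label{lem:sparse}
Let $K$ be a positive integer. Suppose that $\dim\cV<K$ and $\dist_\mu(\phi,\cV)\le\delta$ for all $\phi\in\bD$. Then every $g\in\conv(\bD)$ is within $\cO(\delta/\sqrt K)$ in $L^2(\mu)$ of a convex combination of fewer than $8K$ elements of $\bD$.
\end{lemma}
\begin{proof}
Let $g=\sum_{i=1}^mp_i\phi_i$ be a convex combination with $0<p_1\le\dots\le p_m$ and $m\ge8K$. Put $q=\lfloor m/8\rfloor\ge K$. Then $p_i\le1/(4q)$ for $i\le4q$. Let $\Pi$ be the orthogonal projection onto $\cV$, and define
\[
Ty=\sum_{i\le4q}y_ip_i(\phi_i-\Pi\phi_i),\qquad y\in\bR^{4q}.
\]
The squared Hilbert--Schmidt norm of $T$ is at most $\delta^2/(4q)$. Therefore $\|Ty\|_\mu\le\delta|y|/(2q)$ whenever $y$ is orthogonal to the first $q$ right singular vectors of $T$. Impose also
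\[
\sum_{i\le4q}y_ip_i\Pi\phi_i=0,\qquad\sum_{i\le4q}y_ip_i=0 .
\]
Altogether these are at most $2q$ linear conditions. An extreme point $y$ of the set of their solutions in $[-1,1]^{4q}$ has at least $2q$ coordinates equal to $\pm1$. After a change of sign, at least $q$ of them equal $-1$.

Replace $p_i$ by $(1+y_i)p_i$ for $i\le4q$. The result is a convex combination of at most $m-q\le15m/16$ terms. Its distance from $g$ is $\|Ty\|_\mu\le\delta/\sqrt q\le4\delta/\sqrt m$. Repeat until fewer than $8K$ terms remain, and sum the resulting geometric series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:app}]
Approximate $f_0$ uniformly within $\varepsilon$ by an element of $\conv(\bD)$. Lemmas \ref{lem:taylor} and \ref{lem:sparse}, with $K\asymp N$, give a convex combination $g$ of $m\lesssim N$ elements of $\bD$ such that $\|g-f_0\|_\mu\lesssim\sqrt{Q_N/N}+\varepsilon$. The construction in \cite[proof of Theorem 2.1]{MY} approximates any such $g$ uniformly within $\cO(\varepsilon)$ by a network with $W\lesssim m$, $L\lesssim\log^2(1/\varepsilon)$, $S\lesssim m\log^2(1/\varepsilon)$ and $B\lesssim1$. (It discards the frequencies above $\varepsilon^{-1/s}$ and implements each remaining term by a subnetwork of bounded width.)
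\end{proof}

To obtain exact logarithms, we count linear and nonlinear parameters separately. For a finite measure $\nu$ on $\Omega$, define
\[
U_n(\nu)=\inf_{\cV,\cG}\left\{\sup_{f\in\cB}\dist_\nu(f,\cV+\cG)^2+\frac{\dim\cV+\log|\cG|}{n}\right\},
\]
where $\cV$ ranges over subspaces and $\cG$ over nonempty finite subsets of $L^2(\nu)$. By continuity, the supremum may be restricted to $\conv(\bD)$. If $\nu=\sum_i\nu_i$ is a finite sum of measures carried by disjoint Borel sets, then gluing the models on these sets gives
\begin{equation}\label{eq:subadd}
U_n(\nu)\le\sum_iU_n(\nu_i).
\end{equation}

We use Maurey's sampling argument, as in Carl's entropy estimates \cite{Carl}. If $g$ lies in the convex hull of $K$ vectors of norm at most $\rho$ in a Hilbert space, then some average of $m$ of these vectors, repetitions allowed, is within $\rho/\sqrt m$ of $g$. The number of such averages is at most $\binom{K+m-1}{m}\le(e+eK/m)^m$.

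\begin{lemma}\label{lem:general}
For every design $\mu$ and every $N\ge1$, we have $U_n(\mu)\lesssim N/n+\sqrt{Q_N\log n/n}$.
\end{lemma}
\begin{proof}
Take $\cV$ from Lemma \ref{lem:taylor}, with orthogonal projection $\Pi$. If $Q_N\le\log n/n$, the choice $\cG=\{0\}$ suffices. Otherwise, choose a uniform $1/n$-net $\bD_n\subset\bD$ with $\log|\bD_n|\lesssim\log n$. It exists because all elements with $|\xi|>(2n)^{1/s}$ are bounded by $1/(2n)$, and the remaining parameters can be placed on a grid of polynomial size.

Let $\cG$ be the set of averages of $m$ elements of $\bD_n$. Maurey's argument for the vectors $\phi-\Pi\phi$, $\phi\in\bD_n$, gives
\[
U_n(\mu)\lesssim\frac{Q_N}{m}+\frac1{n^2}+\frac{N+m\log n}{n}.
\]
Now choose $m=\lceil\sqrt{nQ_N/\log n}\,\rceil$.
\end{proof}

On a plane, the net can be replaced by a lattice of frequencies that is not much larger than the dimension of $\cV$. This removes the logarithm.

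\begin{lemma}\label{lem:flat}
Let $\nu$ be a measure of mass $\tau$ on $\Omega$ whose support lies in a $k$-plane and has diameter at most $\ell$. For every $R\ge\max\{1,1/\ell\}$,
\[
U_n(\nu)\lesssim\tau\ell^{2s}R^{-2s-k}+R^k/n .
\]
\end{lemma}
\begin{proof}
Write the points of the support as $x=x_0+4\ell Ou$, where $O:\bR^k\to\bR^d$ is a linear isometry and $|u|\le1/4$. A wave of frequency $\xi$ in $x$ becomes a wave in $u$ with frequency $\omega$, where $|\omega|\le4\ell|\xi|$. Fix $\chi\in C_c^\infty((-1/2,1/2)^k)$ equal to one for $|u|\le1/4$. For such $u$,
\[
e^{2\pi i\omega\cdot u}=\sum_{l\in\bZ^k}\widehat\chi(l-\omega)e^{2\pi il\cdot u}.
\]
Let $T\ge R$. If $|\omega|\le T/2$, then $\sum_{|l|>T}|\widehat\chi(l-\omega)|\lesssim T^{-2s}\le(\ell/T)^s$. Otherwise this sum is $\cO(1)$ and $(1+|\xi|)^{-s}\lesssim(\ell/T)^s$. By convexity, every $f\in\conv(\bD)$ agrees on the support with a real trigonometric series whose coefficients with $|l|>T$ have absolute sum $\cO((\ell/T)^s)$, for all $T\ge R$.

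Let $\cV$ be spanned by the sines and cosines with $|l|\le R$, so that $\dim\cV\lesssim R^k$. For $j\ge0$, the block $2^jR<|l|\le2^{j+1}R$ of the series lies in the convex hull of $K_j\lesssim(2^jR)^k$ fixed functions of $L^2(\nu)$ norm $\cO(\sqrt\tau\,\ell^s(2^jR)^{-s})$. Approximate it by an average of $m_j=\lfloor2^{-js}R^k\rfloor$ of them, or by zero if $m_j=0$. The total error is at most a constant times
\[
\sum_{j\ge0}\frac{\sqrt\tau\,\ell^s(2^jR)^{-s}}{\sqrt{m_j+1}}\le\sqrt\tau\,\ell^sR^{-s-k/2}\sum_{j\ge0}2^{-js/2}.
\]
The set $\cG$ of all sums of these averages satisfies
\[
\log|\cG|\le\sum_{j:\,m_j\ge1}m_j\log(e+eK_j/m_j)\lesssim R^k\sum_{j\ge0}(1+j)2^{-js}\lesssim R^k.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

The packing in \cite{MY} uses orthogonal cosines, which a general design does not have. We use random waves instead. For $R\ge1$, a \emph{random wave} is
\[
\psi(x)=\cos(2\pi\xi\cdot x+b),
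\]
where $\xi$ is uniform on the ball $B_R=B(0,R)$ and $b$ is independent and uniform on $[0,2\pi]$. Note that $\|\psi\|_{\cB^s(\Omega)}\le(2R)^s$.

Let $\nu$ be a probability measure, and fix a wave $\psi'$ with frequency $\omega\in B_R$. The variable $Z=\langle\psi,\psi'\rangle_\nu$ is symmetric, and $|Z|\le\frac12(|\widehat\nu(\xi-\omega)|+|\widehat\nu(\xi+\omega)|)\le1$. Therefore
\begin{equation}\label{eq:Z}
\bE Z^2\lesssim R^{-d}\int_{B_{2R}}|\widehat\nu|^2,\qquad
\bP(|Z|>1/\lambda)\lesssim R^{-d}\vol\{\xi\in B_{2R}:|\widehat\nu(\xi)|>1/\lambda\}.
\end{equation}
We also need the standard estimate
\begin{equation}\label{eq:fourier}
R^{-d}\int_{B_{2R}}|\widehat\nu|^2\lesssim\iint e^{-\pi R^2|x-y|^2}d\nu(x)d\nu(y)\lesssim\nu^{\otimes2}\{|x-y|\le1/R\}.
\end{equation}
For the first inequality, majorize the indicator of $B_{2R}$ by a multiple of $e^{-\pi|\xi|^2/R^2}$. For the second, partition $\bR^d$ into cubes $I$ of diameter $1/R$ and use $2\nu(I)\nu(I')\le\nu(I)^2+\nu(I')^2$.

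Our first construction applies to every design. Partition $\Omega$ into dyadic cubes of side $2^{-j}$, and let $\tau_j(N)$ be the $\mu$-mass outside the $N$ heaviest cubes.

\begin{lemma}\label{lem:ball}
Let $j\ge0$, $N\ge1$ and $\tau=\tau_j(N)>0$. There is a subspace of $L^2(\mu)$ of dimension $\gtrsim N$ in which $\cB$ contains a centered ball of radius $\gtrsim2^{-js}\sqrt{\tau/N}$.
\end{lemma}
\begin{proof}
On each cube of mass greater than $\tau/N$, scale $\mu$ down so that the mass becomes $\tau/N$. The total mass is still at least $\tau$. Indeed, either at least $N$ cubes were changed, or all cubes other than the $N$ heaviest are intact. Normalizing gives a probability measure $\nu$ with $\tau\nu\le\mu$ under which every cube has mass at most $1/N$.

Take independent random waves $\psi_1,\dots,\psi_N$ with $R=2^j$, and let $G$ be their Gram matrix in $L^2(\nu)$. Then $\bE\tr G=N/2$. By \eqref{eq:Z} and \eqref{eq:fourier}, the Frobenius norm satisfies $\bE\|G\|_F^2\lesssim N$. If $K$ is the number of eigenvalues of $G$ that are at least $1/4$, then $\tr G\le N/4+\sqrt K\|G\|_F$. Taking expectations and applying the Cauchy--Schwarz inequality gives $\bE K\gtrsim N$.

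Fix a realization with $K\gtrsim N$. For $a$ in the span of the corresponding eigenvectors, $f=\sum_ia_i\psi_i$ satisfies $\|f\|_\mu^2\ge\tau|a|^2/4$. These functions form a space of dimension $K$, on which
\[
\|f\|_{\cB^s(\Omega)}\le(2R)^s\sqrt N\,|a|\le2(2R)^s\sqrt{N/\tau}\,\|f\|_\mu.\qedhere
\]
\end{proof}

The second construction gains a factor $\sqrt\lambda$ in the radius when $\widehat\nu$ is rarely larger than $1/\lambda$. As in the average-case analysis of sparse recovery \cite{CP}, we control only typical sparse combinations. This avoids the additional logarithms of a restricted isometry estimate.

\begin{lemma}\label{lem:packing}
Let $\nu$ be a probability measure with $\tau\nu\le\mu$ for some $\tau>0$, and suppose that $\nu(B(x,t))\le A't^k$ for all $x$ and $t$. There are $c,R_0>0$, depending only on $d,s,k,A'$, with the following property. Suppose that $R\ge R_0$, $120\le\lambda\le R^{k/2}$ and
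\begin{equation}\label{eq:spectrum}
\vol\{\xi\in B_{2R}:|\widehat\nu(\xi)|>1/\lambda\}\le e^{-\lambda}R^{d-k}.
\end{equation}
Then, whenever $0<\delta^2\le c\lambda R^{-2s-k}$, there are $f_1,\dots,f_M\in\cB$ with $\log M\ge cR^k$ and
\[
\tau\delta^2/4\le\|f_i-f_j\|_\mu^2\le72\delta^2,\qquad i\ne j.
\]
\end{lemma}
\begin{proof}
Put $N=c_1R^k$. By \eqref{eq:Z}, \eqref{eq:fourier} and \eqref{eq:spectrum}, we can choose $c_1>0$ so that $\bE Z^2\le1/N$ and $\bP(|Z|>1/\lambda)\le e^{-\lambda}/N$ for every fixed $\psi'$. Since $Z$ is symmetric and $|Z|\le1$,
\begin{equation}\label{eq:mgf}
\bE e^{\lambda Z}=\bE\cosh(\lambda Z)\le1+\lambda^2\bE Z^2+e^\lambda\bP(|Z|>1/\lambda)\le e^{2\lambda^2/N}.
\end{equation}
Let $m=\lfloor N/(32\lambda)\rfloor$, which is at least $2$ if $R_0$ is large. Let $F$ be the sum of $m$ independent random waves, and define
\[
H(F)=\bE_{\psi'}\exp\left(\lambda\langle F,\psi'\rangle_\nu\right),
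\]
where $\psi'$ is a further independent random wave. Conditioning on $\psi'$ and using \eqref{eq:mgf} gives $\bE H(F)\le e^{2m\lambda^2/N}\le e^{\lambda/16}$.

For every $x$ we have $\bE F(x)^2=m/2$ and $\bE F(x)^4\le3m^2/4$. Hence $\bE\|F\|_\nu^2=\bE\|F\|_\mu^2=m/2$ and $\bE\|F\|_\nu^4\le3m^2/4$. The Paley--Zygmund inequality gives $\bP(\|F\|_\nu^2\ge m/4)\ge1/12$. By two applications of Markov's inequality, the set
\[
\cA=\left\{F:\ \|F\|_\nu^2\ge m/4,\ \ \|F\|_\mu^2\le18m,\ \ H(F)\le36e^{\lambda/16}\right\}
\]
has probability at least $1/36$.

Choose a maximal family $F_1,\dots,F_M$ in $\cA$ with $\|F_i-F_j\|_\nu^2>m/4$ for $i\ne j$. It is finite by compactness of the set of waves. Every $F\in\cA$ satisfies $\|F-F_i\|_\nu^2\le m/4$ for some $i$, and then $\langle F_i,F\rangle_\nu\ge m/8$. On the other hand, for fixed $i$, independence of the $m$ waves in $F$ gives
\[
\bP\left(\langle F_i,F\rangle_\nu\ge m/8\right)\le\left(e^{-\lambda/8}H(F_i)\right)^m\le\left(36e^{-\lambda/16}\right)^m\le e^{-\lambda m/32}.
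\]
Here we used $36\le e^{\lambda/32}$. It follows that $M\ge e^{\lambda m/32}/36\ge e^{\lambda m/64}$, so $\log M\gtrsim R^k$.

Finally, put $f_i=\delta F_i/\sqrt m$. Its Barron norm is at most $\delta\sqrt m(2R)^s$, which is at most one if $c$ is small. The distance bounds follow from $\tau\nu\le\mu$ and the definition of $\cA$.
\end{proof}

To verify \eqref{eq:spectrum}, we use the additive energy of $\nu$ at scale $t$,
\[
\cE(\nu,t)=\nu^{\otimes4}\{|x_1+x_2-x_3-x_4|\le t\}.
\]
Chebyshev's inequality and \eqref{eq:fourier}, applied to $\nu*\nu$, give
\begin{equation}\label{eq:cheb}
\vol\{\xi\in B_{2R}:|\widehat\nu(\xi)|>1/\lambda\}\le\lambda^4\int_{B_{2R}}|\widehat\nu|^4\lesssim\lambda^4R^d\,\cE(\nu,1/R).
\end{equation}
Under the assumptions of Lemma \ref{lem:packing}, the bound $\cE(\nu,t)\lesssim t^k$ is trivial, and we need to improve on it. Two known results are used for this purpose.

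\begin{itemize}
\item \emph{Energy of regular measures} (Cladek and Tao \cite{CT}; Dyatlov and Zahl \cite{DZ} for $d=1$). If $\mu$ is $k$-regular and $k$ is not an integer, then there is $\beta>0$ such that $\cE(\mu,t)\lesssim t^{k+\beta}$ for $0<t<1$.
\item \emph{The Balog--Szemer\'edi--Gowers and Freiman theorems} \cite[Chapters 2 and 5]{TV}. For every $\delta>0$ there is $C$ with the following property. If a finite set $\Lambda\subset\bZ^d$ contains at least $\delta|\Lambda|^3$ solutions of $a_1+a_2=a_3+a_4$, then there is a progression
\begin{equation}\label{eq:gap}
P=\left\{a_0+l_1v_1+\dots+l_rv_r:\ l_i\in\{0,\dots,L_i-1\}\right\}
\end{equation}
with $r\le C$, $L_1\cdots L_r\le C|\Lambda|$ and $|\Lambda\cap P|\ge|\Lambda|/C$.
\end{itemize}

\begin{lemma}\label{lem:curved}
Under either assumption of Theorem \ref{thm:exact}(b), there are a probability measure $\nu$ and $\tau,\beta>0$ such that $\tau\nu\le\mu$ and $\cE(\nu,t)\lesssim t^{k+\beta}$ for $0<t<1$.
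\end{lemma}
\begin{proof}
If $k$ is not an integer, take $\nu=\mu$. In the other case, apply a rigid motion, which does not change the energy. We may then assume that $\supp\mu$ contains the graph of a $C^2$ map $G$ over $[-3h,3h]^k$, and that one component $g$ of $G$ satisfies $\partial_1^2g\ge c>0$ there. Let $\nu$ be the law of $(u,G(u))$ for $u$ uniform on $[-h,h]^k$. On $\supp\nu$ we have $\nu(B(x,t))\lesssim t^k\lesssim\mu(B(x,t))$ for $t\le1$. By differentiation of measures \cite[Chapter 2]{Mattila}, $\tau\nu\le\mu$ for some $\tau>0$.

Let $x_i=(u_i,G(u_i))$ be independent samples of $\nu$. If $|x_1+x_2-x_3-x_4|\le t$, then $u_4$ is within $t$ of $u_1+u_2-u_3$. Since $g$ is Lipschitz, the quantity
\[
\Phi=g(u_1+u_2-u_3)-g(u_1)-g(u_2)+g(u_3)
\]
then satisfies $|\Phi|\le Ct$. Hence $\cE(\nu,t)\lesssim t^k\,\bP(|\Phi|\le Ct)$.

We finish with the rectangle argument for sublevel sets; see \cite{CCW}. Fix all variables except the first coordinates $y$ of $u_1$ and $z$ of $u_2$, so that $\partial_y\partial_z\Phi\ge c$. Let $p$ be the conditional probability that $|\Phi|\le Ct$, and let $y',z'$ be independent copies of $y,z$. By two applications of the Cauchy--Schwarz inequality, $|\Phi|\le Ct$ holds at all four points of $\{y,y'\}\times\{z,z'\}$ with probability at least $p^4$. On this event, integration over the rectangle gives $c|y-y'||z-z'|\le4Ct$, which has probability $\cO(\sqrt t)$. Thus $p\lesssim t^{1/8}$, and we can take $\beta=1/8$.
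\end{proof}

\begin{lemma}\label{lem:inverse}
Let $k$ be an integer and let $\mu$ be $k$-regular. Let $\nu$ be a probability measure with $\tau\nu\le\mu$ for some $\tau>0$. If $\nu$ vanishes on every $k$-plane, then $\cE(\nu,t)=o(t^k)$ as $t\to0$.
\end{lemma}
\begin{proof}
Suppose that $\cE(\nu,t)\gtrsim t^k$ along a sequence $t\to0$. All constants below are uniform along this sequence.

\textbf{Step 1.} Finding a progression. For $a\in t\bZ^d$, put $p_a=\nu(a+[0,t)^d)$. By regularity, $p_a\lesssim t^k$, and only $\cO(t^{-k})$ of these numbers are nonzero. We have
\[
t^k\lesssim\sum_{|a_1+a_2-a_3-a_4|\le Ct}p_{a_1}p_{a_2}p_{a_3}p_{a_4}\lesssim\sum_{a_1+a_2=a_3+a_4}p_{a_1}p_{a_2}p_{a_3}p_{a_4}.
\]
The last step applies the Cauchy--Schwarz inequality to $p*p$ and boundedly many of its translates. Let $\Lambda=\{a:p_a\ge\epsilon t^k\}$. Quadruples with an entry outside $\Lambda$ contribute at most $4\max_ap_a\sum_{a\notin\Lambda}p_a\lesssim\epsilon t^k$ to the last sum. So, for a small fixed $\epsilon$, the set $\Lambda$ contains $\gtrsim t^{-3k}$ solutions of $a_1+a_2=a_3+a_4$, and $|\Lambda|\asymp t^{-k}$. We obtain a progression $P\subset t\bZ^d$ as in \eqref{eq:gap}, with
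\[
r\lesssim1,\qquad|\Lambda\cap P|\gtrsim|\Lambda|,\qquad|P+P|\le2^rL_1\cdots L_r\lesssim|\Lambda|.
\]

\textbf{Step 2.} Bounding $P$ at larger scales. Let $t\le h\le1$. The set $\Lambda$ lies within $\sqrt d\,t$ of $\supp\mu$, so it is covered by $\cO(h^{-k})$ balls of radius $h$. One of them contains a set $\Lambda'\subset\Lambda\cap P$ with $|\Lambda'|\gtrsim h^k|\Lambda|$. The translates of $\Lambda'$ by $3h$-separated points of $P$ are disjoint subsets of $P+P$. Consequently,
\begin{equation}\label{eq:separated}
\text{every $3h$-separated subset of $P$ has $\cO(h^{-k})$ elements.}
\end{equation}

\textbf{Step 3.} Passing to the limit. Along a subsequence, $r$ is constant and each $L_i$ is either constant or tends to infinity. Let $I$ be the set of indices of the second kind, and put $P_I=\{\sum_{i\in I}l_iv_i:0\le l_i<L_i\}$. Then $P$ is a union of boundedly many translates of $P_I$.

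For $i\in I$, the progression $\{lv_i:0\le l<L_i\}$ contains $\gtrsim\min\{L_i,L_i|v_i|\}$ points that are $3$-separated. So \eqref{eq:separated} with $h=1$ shows that $L_iv_i$ is bounded. Along a further subsequence, $L_iv_i\to w_i$ for $i\in I$. Then $P_I$ converges in the Hausdorff metric to the compact convex set $K=\sum_{i\in I}[0,w_i]$, where $K=\{0\}$ if $I$ is empty. By \eqref{eq:separated}, every $4h$-separated subset of $K$ has $\cO(h^{-k})$ elements, for all $h\le1$. Since $K$ is convex, it lies in a $k$-plane.

Some translate $x_t+P_I$ contains $\gtrsim t^{-k}$ points of $\Lambda$. The points $x_t$ are bounded, so we may assume that $x_t\to x$. The cubes attached to these points of $\Lambda$ have total $\nu$-mass at least a constant $c>0$, and they eventually lie in any given neighborhood of $x+K$. Hence $\nu(x+K)\ge c$, which contradicts the assumption on $\nu$.
\end{proof}

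\section{Generalization error}\label{sec:gen}

We prove the upper bounds of Theorems \ref{thm:all}, \ref{thm:exact} and \ref{thm:polygon} in Subsection \ref{sec:rates}. The lower bounds and Theorem \ref{thm:rigid} are proved in Subsection \ref{sec:opt}.

\subsection{Convergence rates}\label{sec:rates}

We use the following consequence of \cite[Lemma 4]{SH}. Here $\cN(\delta,\cH)$ is the covering number of $\cH$ in the uniform norm.

\begin{lemma}\label{lem:oracle}
Suppose that $f_0$ and all members of $\cH$ take values in $[-1,1]$. For any design, a least squares estimator $\widehat f$ over $\cH$ satisfies, with an absolute constant,
\[
\bE\|\widehat f-f_0\|_\mu^2\lesssim\inf_{f\in\cH}\|f-f_0\|_\mu^2+\frac{1+\log\cN(1/n,\cH)}{n}.
\]
\end{lemma}

Applied directly to a linear space, this would lose a factor $\log n$. We avoid the loss by estimating the linear part through projection, as in linear aggregation \cite{T03}. The resulting estimator uses $\mu$, which is permitted in the definition of $\cR_n(\mu)$.

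\begin{lemma}\label{lem:estimator}
For every design, $\cR_n(\mu)\lesssim U_n(\mu)+1/n$.
\end{lemma}
\begin{proof}
Fix $\cV$ and $\cG$. Let $(u_j)$ be an orthonormal basis of $\cV$, let $\Pi$ be the projection onto $\cV$, and put $n_1=\lfloor n/2\rfloor$. Since $\bE[Y^2\mid X]\le2$, the estimator
\[
\widehat v=\sum_j\Big(\frac1{n_1}\sum_{i\le n_1}Y_iu_j(X_i)\Big)u_j
\]
satisfies $\bE\|\widehat v-\Pi f_0\|_\mu^2\le2\dim\cV/n_1$. For $g\in\cG$, put $h_g=\cT_1(\widehat v+g-\Pi g)$. Clipping does not increase the distance to $f_0$, so orthogonality gives
\[
\|h_g-f_0\|_\mu^2\le\|\widehat v-\Pi f_0\|_\mu^2+\dist_\mu(f_0,\cV+g)^2 .
\]
Select one of the functions $h_g$ by least squares on the remaining samples. Lemma \ref{lem:oracle}, applied conditionally on the first $n_1$ samples, gives the result.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:all}]
Lemmas \ref{lem:general} and \ref{lem:estimator} give
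\begin{equation}\label{eq:upper}
\cR_n(\mu)\lesssim\min_{N\ge1}\left\{\frac Nn+\sqrt{\frac{Q_N\log n}{n}}\right\}\lesssim r_n(\mu)\sqrt{\log n}.
\end{equation}
For the network estimator, write $r_n=r_n(\mu)$ and $N=\lceil nr_n\rceil$. Then $N\le2nr_n\lesssim\sqrt n$. A minimizer $N_0$ in the definition of $r_n$ satisfies $N_0\le N$ and $Q_{N_0}\le nr_n^2$. Hence $Q_N/N\le r_n$, and by Theorem \ref{thm:app} the squared approximation error is $\cO(r_n)$. By \cite[Lemma 21]{NI},
\[
\log\cN(1/n,\cT_1\NN(W,L,S,B))\lesssim S\log\left(2nLB^L(S+1)^L\right)\lesssim N(\log n)^5 .
\]
Lemma \ref{lem:oracle} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:exact} and \ref{thm:polygon}]
The support of a $k$-regular measure is covered by $\cO(t^{-k})$ balls of radius $t\le1$, so $Q_N\lesssim N^{-2s/k}$. Taking $N\asymp(n\log n)^{1-\gamma_k}$ in \eqref{eq:upper} gives the upper bound in \eqref{eq:window}.

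For any measure $\nu$ of mass at most one on a $k$-plane, Lemma \ref{lem:flat} with $\ell=\sqrt d$ and $R=n^{1/(2k+2s)}$ gives $U_n(\nu)\lesssim n^{-\gamma_k}$. Together with \eqref{eq:subadd} and Lemma \ref{lem:estimator}, this proves the upper bound in (a). Regularity was not used, so the case $k=d$ gives $\sup_\mu\cR_n(\mu)\lesssim n^{-\gamma_d}$.

The measures $\mu_J$ are $1$-regular with a common constant $A$. So \eqref{eq:window} covers the case $J>\log n$. If $J\le\log n$, apply Lemma \ref{lem:flat} to each side, with
\[
\tau=1/J,\qquad\ell=\pi/J,\qquad R=(nJ^{-1-2s})^{1/(2+2s)}.
\]
This is allowed because $R\ge J$ once $n$ exceeds a constant depending on $s$. Each side contributes $\cO((nJ)^{-\gamma_1})$, and hence $\cR_n(\mu_J)\lesssim n^{-\gamma_1}J^{1-\gamma_1}$. For bounded $n$, use $\cR_n\le1$.
\end{proof}

\subsection{Optimality}\label{sec:opt}

The Kullback--Leibler divergence between the laws of the data under $f$ and $g$ equals $\frac n2\|f-g\|_\mu^2$. We use the standard lemmas of Assouad and Fano \cite[Chapter 2]{T09}.

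Suppose that $\cB$ contains a centered ball of radius $\rho$ in a subspace with orthonormal basis $u_1,\dots,u_K$. Assouad's lemma for the functions $\delta\sum_j\pm u_j$, with $\delta^2=\min\{\rho^2/K,1/(4n)\}$, gives $\cR_n(\mu)\gtrsim\min\{\rho^2,K/n\}$. Taking the constant functions shows that $\cR_n(\mu)\gtrsim1/n$. In particular, bounded values of $n$ can be ignored below. Taking the ball of Lemma \ref{lem:ball} shows that, for some $c_0=c_0(d,s)>0$,
\begin{equation}\label{eq:dense}
\cR_n(\mu)\ge c_0\min\left\{\frac Nn,\ \frac{2^{-2js}\tau_j(N)}{N}\right\},\qquad j\ge0,\quad N\ge1 .
\end{equation}

\begin{proof}[End of the proof of Theorem \ref{thm:all}]
Write $\cR=\cR_n(\mu)$ and put $N=\lfloor n\cR/c_0\rfloor+1\lesssim n\cR$. Since $c_0N/n>\cR$, inequality \eqref{eq:dense} forces
\[
2^{-2js}\tau_j(N)\le N\cR/c_0\lesssim n\cR^2\qquad\text{for all }j\ge0 .
\]
Choose $J\asymp\log n$ with $2^{-2Js}\le1/n$. At each level $0\le j\le J$, select the $N$ heaviest cubes, or all cubes if there are fewer, and use their centers to quantize $\mu$. If $j\ge1$ is the first level at which $x$ lies in no selected cube, then $x$ is within $\cO(2^{-j})$ of a center. If there is no such level, it is within $\cO(2^{-J})$ of a center. Therefore
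\[
Q_{N(J+1)}\lesssim2^{-2Js}+\sum_{j=1}^J2^{-2js}\tau_j(N)\lesssim\frac1n+Jn\cR^2\lesssim Jn\cR^2 .
\]
It follows that $r_n(\mu)\lesssim NJ/n+\sqrt J\,\cR\lesssim\cR\log n$, which proves \eqref{eq:all}.

For $k>D$ we have $r_n(\mu)=\cO(n^{-\gamma_k})$, so the upper limit in \eqref{eq:exponent} is at most $-\gamma_D$. Conversely, suppose that it is less than $-\gamma_k$ for some $k>0$. Then $r_n(\mu)\le n^{-\gamma_k}$ for all large $n$. So for each large $n$ there is $N\le n^{1-\gamma_k}$ with
\[
Q_N\le n^{1-2\gamma_k}=(n^{1-\gamma_k})^{-2s/k}.
\]
As $Q_N$ is nonincreasing, $Q_N=\cO(N^{-2s/k})$, and thus $D\le k$. This proves \eqref{eq:exponent} when $D>0$. When $D=0$, use $\cR_n(\mu)\gtrsim1/n$.
\end{proof}

The remaining lower bounds rest on one consequence of Lemma \ref{lem:packing}. Let $\nu$ and $\tau$ be as in that lemma, let $120\le\lambda\le\log n$, and set
\[
R=(n\lambda)^{1/(2k+2s)},\qquad\text{so that}\qquad\lambda R^{-2s-k}=R^k/n=n^{-\gamma_k}\lambda^{1-\gamma_k}.
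\]
For large $n$ we have $R\ge R_0$ and $\lambda\le R^{k/2}$. If \eqref{eq:spectrum} holds, apply the lemma with $\delta^2=c'R^k/n$ for a small $c'>0$. The pairwise divergences are at most $36c'R^k\le\frac14\log M$, so Fano's inequality gives $\cR_n(\mu)\gtrsim\tau\delta^2$. We have shown that
\begin{equation}\label{eq:sparse}
\text{\eqref{eq:spectrum} for this $R$}\quad\Longrightarrow\quad\cR_n(\mu)\ge c\tau\,n^{-\gamma_k}\lambda^{1-\gamma_k}\qquad(n\ge n_0),
\end{equation}
where $c>0$ and $n_0$ depend only on $d,s,k,A'$.

\begin{proof}[End of the proof of Theorem \ref{thm:exact}]
For large $j$, regularity gives $\tau_j(N)\ge1/2$ for some $N\asymp2^{jk}$. Taking $2^j\asymp n^{1/(2k+2s)}$ in \eqref{eq:dense} proves the lower bound in \eqref{eq:window}. This completes (a), and also the last assertion, because the uniform design is $d$-regular.

For (b), take $\nu$ from Lemma \ref{lem:curved}. It satisfies the assumptions of Lemma \ref{lem:packing}, since $\tau\nu\le\mu$. By \eqref{eq:cheb}, condition \eqref{eq:spectrum} holds as soon as $C\lambda^4e^\lambda\le R^\beta$. This is true for $\lambda=c''\log n$ if $c''$ is small and $n$ is large. Now apply \eqref{eq:sparse}.
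\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
By Theorem \ref{thm:exact}(b), $k$ is an integer. Among countable unions of $k$-planes there is one of maximal $\mu$-mass, namely the union of a maximizing sequence. Suppose that its complement has mass $\tau>0$, and let $\nu$ be the normalized restriction of $\mu$ to this complement. By maximality, $\nu$ vanishes on every $k$-plane.

By Lemma \ref{lem:inverse} and \eqref{eq:cheb}, condition \eqref{eq:spectrum} holds for every fixed $\lambda\ge120$ once $R$ is large. So \eqref{eq:sparse} gives
\[
\liminf_{n\to\infty}n^{\gamma_k}\cR_n(\mu)\ge c\tau\lambda^{1-\gamma_k},
\]
with $c$ independent of $\lambda$. Letting $\lambda\to\infty$ contradicts the hypothesis.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:polygon}]
Here we verify \eqref{eq:spectrum} directly. Parametrize the polygon by arc length as $z(u)$. The unit tangent $z'(u)$ runs in order through $J$ equally spaced directions, each on a set of mass $1/J$.

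Let $|\xi|\ge1$. The sides on which $|\xi\cdot z'|<|\xi|^{1/2}$ have total mass $\cO(1/J+|\xi|^{-1/2})$. The other sides form at most four arcs, on each of which $\xi\cdot z'$ is monotone and of constant sign. On such an arc, write
\[
\int e^{-2\pi i\xi\cdot z(u)}du=\int\frac{d\big(e^{-2\pi i\xi\cdot z(u)}\big)}{-2\pi i\,\xi\cdot z'(u)}.
\]
Summation by parts bounds this by $\cO(|\xi|^{-1/2})$, as in van der Corput's lemma. Hence, with an absolute constant $C\ge1$,
\[
|\widehat{\mu_J}(\xi)|\le C\left(1/J+|\xi|^{-1/2}\right).
\]
If $1\le\lambda\le J/(2C)$, the set where $|\widehat{\mu_J}|>1/\lambda$ therefore lies in the disc of radius $(2C\lambda)^2$, which has area $\cO(\lambda^4)$.

Take $\lambda=c''\min\{J,\log n\}$ with a small $c''>0$. If $\lambda\ge120$, then \eqref{eq:spectrum} holds with $d=2$, $k=1$ and $\nu=\mu_J$ for all $n$ beyond a constant depending on $s$. The claim then follows from \eqref{eq:sparse}. If $\lambda<120$, it follows from \eqref{eq:window}.
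\end{proof}

\begin{remark}\label{rem:countable}
Take concentric regular $J_i$-gons with circumradii $4^{-i}$, $i\ge1$, and spread the mass $\tau_i=3\cdot4^{-i}$ uniformly over the boundary of the $i$-th. The resulting design $\mu$ is $1$-regular. It is carried by countably many lines, but not by finitely many.

Suppose first that all $J_i=3$. For $\tau_i\ge1/n$, Lemma \ref{lem:flat} with $\ell=1$ and $R=(n\tau_i)^{1/(2+2s)}$ bounds the contribution of the $i$-th triangle to $U_n(\mu)$ by $\cO(\tau_i^{1-\gamma_1}n^{-\gamma_1})$. The other triangles have total mass $\cO(1/n)$, and there we approximate by zero. So $\cR_n(\mu)\asymp n^{-\gamma_1}$.

On the other hand, apply the last proof with $\nu$ uniform on the $i$-th polygon. For large $J_i$ it gives $\liminf_nn^{\gamma_1}\cR_n(\mu)\ge c_iJ_i^{1-\gamma_1}$, where $c_i>0$ depends only on $i$ and $s$. If $J_i$ grows fast enough, then $n^{\gamma_1}\cR_n(\mu)\to\infty$.
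\end{remark}

\end{document}
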